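# Limits of Online Mechanism Design for Cloud Computing When Job Completion Is Unobservable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of resource allocation and pricing in cloud computing (RAPCC) of Liu, Ma, Qin, Tang and Zheng. A provider has $C$ instances. Each job has a public time window and an arbitrary positive value, and needs at most $n$ instances for an unbroken period of length between $1$ and an integer $\kappa$. The provider sees only reports: it can neither observe when a job really finishes nor withhold its output. A customer may therefore overstate the length and finish before being interrupted.

We determine, up to an absolute constant, the best competitive ratio of a deterministic dominant-strategy incentive compatible (DSIC) mechanism in this model. It is infinite if $C<\kappa n$, and otherwise it is $\Theta(\max\{\kappa,\,C/(C-\kappa n+1)\})$. For fixed $\kappa$ and $C/n\to\infty$, it lies between $\kappa$ and $\kappa+2+o(1)$, although $O(\log\kappa)$ is achievable without incentives. The lower bound $\kappa$ also holds, at every capacity, for distributions over DSIC mechanisms.

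## 1. Introduction

A cloud auction must allocate machines before it knows who will ask for them next. The usual protection against a valuable latecomer is the right to interrupt a running job. Liu et al. [2014] build two mechanisms on this right. For lengths in $[1,\kappa]$ and small demands, their best competitive ratio is about $e\kappa$.

We ask how far such guarantees can be improved in their model. In a large cloud, the factor $e$ can be removed and the factor $\kappa$ cannot. In a small cloud, no deterministic DSIC mechanism has any finite ratio.

### 1.1 Interrupted Jobs in Cloud Auctions

In RAPCC, a customer obtains her value once she has held enough instances for the *true* length of her job. Allocations and payments depend on *reports*. An interruption that looks like a failure to the provider can thus be a success for the customer.

**Example 1.1.** The mechanisms $\Gamma_G$ and $\Gamma_D$ of Liu et al. multiply a job's value by $f(\delta)\ge1$, where $\delta$ is the fraction already processed and $f(0)=1$. With unit demands they run the $C$ jobs with the largest products, and unfinished jobs pay nothing.

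Let $\kappa\ge2$, and consider the following jobs of unit demand and unit length:

- one job with window $[0,2]$ and value $1$;
- $C$ jobs with window $[0,1]$ and value $2$;
- $C$ jobs with window $[1,2]$ and value $4f(1/2)$.

If its owner is truthful, the first job never runs. If she reports length $2$ and value $3$, it runs during $[0,1)$ and is then interrupted. Her work is done and she pays nothing.

The incentive analysis of these mechanisms therefore needs a further assumption, namely that an interrupted report is worthless. This is reasonable when the provider controls the output, and our lower bounds do not apply to such a provider. We study the model without this assumption, as suits a provider that rents out virtual machines.

### 1.2 Online Mechanisms with Unobservable Completion

The positive integers $C$, $n\le C$ and $\kappa$ are known to the mechanism. We write $h=\lfloor C/n\rfloor$.

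1. An input is a finite set of labelled jobs, each owned by one agent. Job $i$ has a public window $[r_i,d_i]$ and a private type $(n_i,l_i,v_i)\in\{1,\dots,n\}\times[1,\kappa]\times(0,\infty)$. The components are its demand, length and value. Its *density* is $\rho_i=v_i/n_i$.
2. A mechanism maps reported types to payments $p_i$ and to numbers $x_i(t)$ of allocated instances, with $\sum_i x_i(t)\le C$. The allocation up to time $t$ depends only on the jobs released by time $t$.
3. Job $i$ is *completed* if $x_i\ge n_i$ throughout some interval $[t,t+l_i)\subseteq[r_i,d_i]$. Its owner's utility is $v_i-p_i$ in that case and $-p_i$ otherwise.
4. A mechanism is *DSIC* if truthful reporting maximizes each agent's utility whatever the others report. It is *$R$-competitive* if, on every truthful input, the value $W$ of its completed jobs satisfies $R\cdot W\ge OPT$, where $OPT$ is the offline optimum.

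A *universally DSIC* mechanism is a distribution over deterministic DSIC mechanisms. Its ratio is defined using the expectation of $W$ on a fixed input. We assume without loss of generality that the optimal schedule interrupts no job.

To prove incentive compatibility, we adapt the conditions of Lehmann et al. [2002]. A *run* of $i$ is a maximal interval on which $x_i>0$.

**Definition 1.2.** An allocation rule is *exact* if all runs are shorter than $1$, with one exception: certain jobs, the *winners*, each receive one run inside their window with exactly the reported demand and length. A report is *stronger* than another if its demand and length are no larger and its value is no smaller. The rule is *monotone* if a winner still wins after strengthening its report.

**Lemma 1.3.** *An exact monotone rule is DSIC and individually rational if losers pay nothing and winners pay their critical values.*

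*Proof.* Fix the other reports. The critical value $p(\hat n,\hat l)$ is the infimum of the values that win with demand $\hat n$ and length $\hat l$. It is nondecreasing in both arguments. Truthful reporting yields $\max\{0,v_i-p(n_i,l_i)\}$.

Since $l_i\ge1$, exactness implies that the true job is completed only by a winning report with $\hat n\ge n_i$ and $\hat l\ge l_i$. Such a report costs at least $p(n_i,l_i)$. Every other report yields utility at most zero. ∎

### 1.3 Our Results

For $C\ge\kappa n$, put
$$\Phi=\max\Big\{\kappa,\ \frac{C}{C-\kappa n+1}\Big\}.$$
All results concern the model of Section 1.2. Values are unrestricted except in item 4.

1. (Section 2) If $C<\kappa n$, no deterministic DSIC mechanism has a finite competitive ratio. Otherwise its ratio is at least $\Phi$. Every universally DSIC mechanism has ratio at least $\kappa$. These bounds allow arbitrary payments, including charges or compensation for interrupted jobs.

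2. (Section 3) If $C\ge(\kappa+1)n$, a deterministic DSIC mechanism achieves ratio
$$1+(\kappa+1)\frac{C}{C-(\kappa+1)n+1},$$
which tends to $\kappa+2$ as $h\to\infty$. For all $C$ and $n$, a universally DSIC mechanism achieves $5(\kappa+1)$.

3. (Section 4) Whenever $C\ge\kappa n$, a deterministic DSIC mechanism achieves $265\,\Phi$. So the capacity threshold in item 1 is exact, and the bound $\Phi$ is tight up to a constant for all parameters.

4. (Section 5) If $C<\kappa n$ and values lie in a known range $[1,V]$, the optimal deterministic DSIC ratio is $\Theta(V^{1/(h+1)})$, with constants depending on $C$ and $\kappa$.

All our mechanisms are individually rational and use nonnegative payments.

### 1.4 Related Work

Porter [2004] and Hajiaghayi et al. [2005] designed truthful online mechanisms for reusable resources. The closest successor of Liu et al. [2014] is Chen et al. [2016]. For unit demands with restarts, they prove a deterministic lower bound of $\kappa/\ln\kappa+1-o(1)$ and give a mechanism with ratio $O(\kappa/\log\kappa)$. Azar et al. [2015] obtain constant ratios when jobs have slack and can be resumed.

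The incentive guarantees in this line of work treat a report as either fully served or worthless. Porter and Azar et al., for example, let the provider hold back results until the reported deadline. Our incentive requirement is stronger, which is why our lower bounds can exceed the upper bound of Chen et al. Chawla et al. [2017] define completion by the allocated time, as we do, but study regret against a given family of mechanisms.

Three earlier impossibility results are related. Canetti and Irani [1998] prove an $\Omega(\sqrt{\log\kappa/\log\log\kappa})$ bound for randomized algorithms without incentives. Lavi and Nisan [2015] rule out good deterministic mechanisms when time windows can be misreported, whereas our windows are public. Lucier et al. [2013] show that a scheduler required to commit on arrival has no bounded ratio. We impose no commitment requirement, and instead derive one from incentive compatibility.

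We also borrow several techniques.

- Lemma 2.2 is an instance of weak monotonicity [Bikhchandani et al. 2006].
- Lemma 2.5 plays small jobs against a large one, as in lower bounds for removable online knapsack [Iwama and Zhang 2010].
- Section 3 extends the alternating time slots that Fung et al. [2012] use for equal lengths.
- Section 4 uses the comparison of a greedy set with a single bid [Mu'alem and Nisan 2008], loser-independence [Chekuri and Gamzu 2009], and geometric classes as in Azar et al. [2015].

## 2. Lower Bounds

**Theorem 2.1.** *A deterministic DSIC mechanism has no finite competitive ratio if $C<\kappa n$, and has ratio at least $\Phi$ otherwise. A universally DSIC mechanism has ratio at least $\kappa$ for all $C$ and $n$.*

We first show that, on suitable inputs, a DSIC mechanism cannot interrupt a job that has run for one unit of time. Two examples then give the theorem.

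### 2.1 Incentive Compatibility Forces Commitment

Call a job *long* if $l_i=d_i-r_i=\kappa$. To be completed, a long job must run throughout its window. It *survives* if it holds its demand throughout $[r_i,r_i+1)$.

**Lemma 2.2.** *Fix a deterministic DSIC mechanism and the reports of all agents except $i$, where $d_i-r_i=\kappa$. Suppose that the report $A=(n_i,\kappa,v)$ survives but is not completed. Then every report $D=(n_i,1,\epsilon)$ with $\epsilon>0$ is completed.*

*Proof.* Suppose $D$ is not completed, and let $p_A,p_D$ be the two payments. An agent of type $A$ does not gain by reporting $D$, so $-p_A\ge-p_D$. An agent of type $D$ completes her job by reporting $A$, so $-p_D\ge\epsilon-p_A$. Adding these gives $\epsilon\le0$, a contradiction. ∎

*Remark.* Liu et al. exclude understated lengths. The inequality $-p_A\ge -p_D$ also follows from individual rationality and nonnegative payments. For mechanisms with these two properties, all our lower bounds therefore hold even if lengths can only be overstated.

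Let $J$ be a finite set of long jobs. We *pad* $J$ by replacing each $j\in J$ with $N$ agents that have the window of $j$. One of them, the *real* job, has the type of $j$. The others are *decoys* of type $(n_j,1,\epsilon)$. The position of the real job among the $N$ labels is chosen uniformly, and independently for each $j$.

**Lemma 2.3.** *For every deterministic DSIC mechanism and every $\epsilon>0$, with probability at least $1-|J|C\kappa/N$, every real job that survives in the padded input is completed.*

*Proof.* Fix $j\in J$ and the positions of all other real jobs. Consider the profile in which all $N$ agents of $j$ are decoys. Each completed one is running at one of the times $r_j,r_j+1,\dots,r_j+\kappa-1$. Hence at most $C\kappa$ of them are completed.

The padded input arises from this profile by changing the report of one uniformly chosen agent. By Lemma 2.2, the real job can survive without being completed only if this agent is one of those $C\kappa$ or fewer. A union bound over $J$ finishes the proof. ∎

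We call the event in Lemma 2.3 *commitment*. For a deterministic mechanism we take $N>|J|C\kappa$ and fix positions for which commitment holds. The *prefix at time $t$* of an input consists of the jobs released by $t$. The allocations on an input and on its prefix agree until the first omitted release.

### 2.2 Two Examples

**Lemma 2.4.** *A deterministic DSIC mechanism has ratio at least $h/\lfloor h/\kappa\rfloor$, read as infinity when $h<\kappa$. A universally DSIC mechanism has ratio at least $\kappa$.*

*Proof.* Let $w$ be large. For $k=0,\dots,\kappa-1$, stage $k$ releases $h$ long jobs of demand $n$ and value $w^k$ at time $k$. Pad this input, choosing $\epsilon$ so that all decoys together are worth at most $1/w$.

Let $a_k$ be the number of real jobs of stage $k$ that survive. Under commitment, all survivors are running at time $\kappa-1$, so
$$\sum_k a_k\le h.\tag{1}$$

On the prefix at time $k$, the allocation before time $k+1$ is unchanged. So at most $a_k$ real jobs of stage $k$ are completed there, and
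$$W\le w^k\Big(a_k+\frac{h}{w-1}+\frac1w\Big),\qquad OPT\ge hw^k.\tag{2}$$
For a deterministic mechanism, (1) gives a stage with $a_k\le\lfloor h/\kappa\rfloor$. Letting $w\to\infty$ proves the first claim.

For a universally DSIC mechanism, take expectations over its coins and the positions. Commitment fails with probability at most $\eta=h\kappa^2C/N$. Since always $a_k\le h$, some stage has $\mathbb E[a_k]\le h/\kappa+\eta h$. For some fixed positions, the same bound holds in expectation over the coins alone. Apply (2) and let $N,w\to\infty$. ∎

**Lemma 2.5.** *If $C\ge\kappa n$, a deterministic DSIC mechanism has ratio at least $C/(C-\kappa n+1)$.*

*Proof.* Let the mechanism be $R$-competitive, and put $\sigma=C-\kappa n$. Fix $\beta>1$, and let $w$ be large in terms of $R,C,\kappa,\beta$. We use the following long jobs.

- For $0\le k\le\kappa-2$, job $A_k$ has demand $n$, value $w^k$ and release time $k$.
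- Job $A$ has demand $n$, value $w^\kappa$ and release time $t_0=\kappa-1$.
- There are $m$ *narrow* jobs of demand $1$, released at times $t_1<\dots<t_m$ in $(\kappa-1,\kappa)$. The $j$-th has value $u_j=\beta^jw^{\kappa-1}$. We choose $m\ge C$ with $u_m\ge w^{\kappa+1}$.

Pad the input with decoys of total value at most $1/w$, and fix positions with commitment.

On the prefix at time $k\le\kappa-2$, all jobs other than $A_k$ are together worth $O(w^{k-1})$. So $A_k$ must be completed there. It therefore survives in the full input, and by commitment it runs throughout $[\kappa-1,\kappa)$. Consequently, whenever $A$ holds its demand in this interval, at most $\sigma$ narrow jobs are running.

Let $I_j$ be the prefix at time $t_j$. Let $j$ be the least index for which $A$ is not completed in $I_j$, and take $j=m$ if there is none. If $j<C$, the mechanism earns $O(w^{\kappa-1})$ on $I_j$ while $OPT\ge w^\kappa$, which is impossible. So $j\ge C$.

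Job $A$ is completed in $I_{j-1}$. Hence it holds its demand at time $t_{j-1}$, in $I_j$ and in the full input as well. It follows that at most $\sigma$ of the first $j-1$ narrow jobs are completed in $I_j$.

The other completed jobs, apart from the $j$-th narrow job, are worth $O(u_j/w)$. Here we use that $A$ can be among them only when $j=m$. Thus $W\le(\sigma+1+O(1/w))u_j$ on $I_j$. Running the last $C$ narrow jobs of $I_j$ gives $OPT\ge C\beta^{-C}u_j$. Let $w\to\infty$ and then $\beta\to1$. ∎

Since $h<\kappa$ is equivalent to $C<\kappa n$, Lemmas 2.4 and 2.5 prove Theorem 2.1.

## 3. A Slotted Greedy Mechanism

Lemma 2.4 suggests giving each unit of time an equal share of the capacity, and interrupting jobs only during their first unit of time. The mechanism $\Gamma_{\rm slot}$ does this. In the description of an allocation rule, types always mean reported types.

### 3.1 The Mechanism and Its Competitive Ratio

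Let $B=\lfloor C/(\kappa+1)\rfloor$. Order the jobs by decreasing density, breaking ties by label. Winners pay their critical values.

> **Algorithm 1: the allocation rule of $\Gamma_{\rm slot}$.** For each slot $[k,k+1)$, $k=0,1,\dots$:
>
> 1. Job $i$ is *available* if $r_i<k+1$ and $\max\{k,r_i\}+l_i\le d_i$. The pool $P_k$ consists of the available jobs not accepted earlier.
> 2. At each time in the slot, list the members of $P_k$ released so far. Run the longest initial segment whose total demand is at most $B$.
> 3. Accept the jobs of the final segment, and keep them running until they finish.

**Theorem 3.1.** *If $C\ge(\kappa+1)n$, then $\Gamma_{\rm slot}$ is DSIC and has competitive ratio at most*
$$1+\frac{C}{B-n+1}\ \le\ 1+(\kappa+1)\frac{C}{C-(\kappa+1)n+1}.$$

*Proof.* Jobs accepted in slot $k$ finish before time $k+1+\kappa$. So at most $\kappa+1$ slots use capacity at once, and the rule is feasible.

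A job leaves the segment only when another job is released, strictly before the end of the slot. It does not return within that slot. Its run is therefore shorter than $1$ and is separated from any later run. Accepted jobs run without a break from time $\max\{k,r_i\}$. Thus the rule is exact.

The fate of a job depends only on its own report and on the jobs ahead of it in the order. Hence the jobs ahead of $i$ behave as they would if $i$ were absent. Let $P_k^-$ be the pools in the absence of $i$. Then $i$ wins if and only if, for some slot $k$ in which it is available,
$$n_i+\sum_{j\in P_k^-,\ j\text{ ahead of }i}n_j\le B.$$
Strengthening the report preserves this condition, so Lemma 1.3 applies.

Let $W_k$ be the value accepted in slot $k$. The jobs that the optimum starts in this slot all overlap, so their total demand is at most $C$. Suppose that one of them, $j$, never wins. Then $j\in P_k$. The accepted segment therefore has demand at least $B-n+1$, and all its members have density at least $\rho_j$. Thus $\rho_j\le W_k/(B-n+1)$.

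Summing over slots, the losers in the optimum are worth at most $CW/(B-n+1)$. The winners in the optimum are worth at most $W$. The second bound follows from $B\ge(C-\kappa)/(\kappa+1)$. ∎

### 3.2 Discussions

First, randomization removes the capacity threshold.

**Corollary 3.2.** *For all $C,n,\kappa$, some universally DSIC mechanism is $5(\kappa+1)$-competitive.*

*Proof.* Choose a uniform residue modulo $\kappa+1$. Run Algorithm 1 with $B=C$, using only the slots in this residue class. With probability $3/5$, ignore all jobs of demand above $C/2$. With probability $2/5$, order the jobs by value and let the segment consist of the first job only. Each variant is feasible, exact and monotone by the argument above.

Consider the jobs that the optimum starts in the chosen slots. Let $O'$ be the value of those with demand at most $C/2$, and $O''$ the value of the rest. In the first variant, a rejection implies accepted demand above $C/2$, so $O'\le3W$. At most one job counted in $O''$ starts in each slot, so the second variant has $O''\le2W$. Thus $\mathbb E[W]\ge\mathbb E[O'+O'']/5=OPT/(5(\kappa+1))$. ∎

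Second, the linear lower bound is caused by incentives. For $\kappa\ge2$, partition the lengths into $L=\lceil\log_2\kappa\rceil$ classes, each within a factor of $2$. Rescale time for each class so that its lengths lie in $[1,2]$, and run Algorithm 1 on it with $B=\lfloor C/(3L)\rfloor$. For $B\ge n$, the welfare analysis applies to each class and gives overall ratio $1+C/(B-n+1)$.

This ratio tends to $3L+1$ as $h\to\infty$. In large clouds there is therefore an exponential gap between online algorithms and DSIC mechanisms.

## 4. A Cohort Based Mechanism

The guarantee of $\Gamma_{\rm slot}$ deteriorates as $C$ approaches $(\kappa+1)n$, and it does not reach the threshold $\kappa n$. We now cover the whole range.

**Theorem 4.1.** *If $C\ge\kappa n$, the deterministic mechanism $\Gamma_{\rm coh}$ defined below is DSIC and $265\,\Phi$-competitive.*

Near the threshold, each slot can afford one large job or one group of small jobs. This choice endangers monotonicity. By raising its bid, a large job may delay small jobs, which then combine with new arrivals and defeat it. We prevent this by grouping only jobs that were released in the same slot.

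### 4.1 The Allocation Rule

Put
$$s=\Big\lfloor\min\Big\{\frac{C-\kappa n}{6},\ \frac{C}{2\kappa+6}\Big\}\Big\rfloor.$$
Then
$$\kappa\max\{n,2s\}+6s\le C,\qquad \frac{C}{s+1}\le\max\Big\{\frac{6C}{C-\kappa n+1},\,2\kappa+6\Big\}\le8\Phi.\tag{3}$$
A job is *small* if $n_i\le s$ and *large* otherwise. Let $\bar v_i$ be the largest integer power of $2$ not exceeding $v_i$.

In this section, slot $k\ge0$ is the interval $(k-1,k]$. The *start time* of job $i$ in slot $k$ is
$$t_{ik}=\begin{cases}r_i,&k=\lceil r_i\rceil,\\ k-\tfrac12,&k>\lceil r_i\rceil.\end{cases}$$
The job is *available* in slot $k\ge\lceil r_i\rceil$ if $t_{ik}+l_i\le d_i$. Its available slots are consecutive and begin with its release slot. A *cohort* is the set of all small jobs released in one slot.

List a set $Q$ of small jobs in density order. Let $G(Q)$ be the shortest initial segment of demand at least $s$, or all of $Q$ if there is none. Let $F(Q)$ be the value of the first $s$ units of demand, that is, the fractional knapsack optimum with capacity $s$. These definitions give three facts.

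- **(F1)** $G(Q)$ has demand at most $2s$ and value at least $F(Q)$. The function $F$ is nondecreasing under inclusion, and $F(Q)\ge v_i$ for all $i\in Q$.
- **(F2)** Deleting a job outside $G(Q)$ changes neither $G(Q)$ nor $F(Q)$.
- **(F3)** Strengthening a job's report neither lowers $F(Q)$ nor removes that job from $G(Q)$.

> **Algorithm 2: the allocation rule of $\Gamma_{\rm coh}$.** For each slot $k$:
>
> 1. The pool $P_k$ consists of the available jobs that hold no award when the slot begins. The *bar* $b_k$ is $\bar v_j$ if slot $k-1$ was awarded to a large job $j$, and $0$ otherwise.
> 2. Form the *offers*. Each large $i\in P_k$ with $\bar v_i>b_k$ is a *single*, with score $\bar v_i$. Each cohort whose part $Q$ in $P_k$ is nonempty offers the *group* $G(Q)$, with score $F(Q)$.
> 3. If slot $k-1$ was awarded to a large job $j$, and some single $i$ has $t_{ik}<t_{j,k-1}+1$, *revoke* the award of $j$.
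> 4. Award the slot to the jobs of the offer with the highest score, if there is an offer. Groups win ties against singles. Other ties are broken by release slot for groups and by label for singles.

An award that is not revoked in the next slot is held forever. Its holders are the winners, and they pay their critical values.

**Lemma 4.2.** *Algorithm 2 can be carried out by a feasible, exact online allocation rule.*

*Proof.* At time $t$ in slot $k$, we run up to three offers on trial:

- the group formed from the part of the new cohort in $P_k$ released so far;
- from time $k-\frac12$, the best group of an older cohort;
- the best single whose start time is at most $t$.

At time $k$, we stop all trials except the awarded offer, whose jobs continue until they finish. A revoked job is stopped at the earliest start time of a single in the slot that revokes it. All of this can be done online.

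Each member of the awarded offer has run continuously since its start time. For the new cohort, this holds because arrivals only push a job back in the order. Failed trials and revoked runs are shorter than $1$. A job stopped in slot $k$ does not start again before $k+\frac12$. Thus the rule is exact.

At time $t$ in slot $k$, only the three trials and the awards of slots $k-\kappa,\dots,k-1$ can be running. Any two running singles started at least one time unit apart. This follows from step 3 for consecutive slots, and is automatic for more distant slots. Their start times lie in $(t-\kappa,t]$, so there are at most $\kappa$ of them. The load is thus at most $\kappa\max\{n,2s\}+6s$, which is at most $C$ by (3). ∎

### 4.2 Incentive Compatibility

**Lemma 4.3.** *Algorithm 2 is monotone.*

*Proof.* Fix all reports except that of $i$, and let $k_0=\lceil r_i\rceil$. Let $\theta$ be stronger than $\theta'$. Write $E$ and $E'$ for the executions with these reports, and $E^-$ for the execution without $i$. Whenever $\theta'$ is available, so is $\theta$, with the same start time.

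We begin with an observation: *until a small job receives an award, all awards and revocations are the same as without it.* If the job lies outside its cohort's group, this follows from (F2). If it lies inside, the group has lost, and deleting the job cannot raise the cohort's score. Revocations depend only on singles.

*Case 1: both reports are small.* Suppose $\theta'$ wins in slot $k$ and $\theta$ has not won earlier. By the observation, the two pools of slot $k$ differ only in the report of $i$. By (F3), $\theta$ wins in slot $k$.

*Case 2: $\theta$ is small and $\theta'$ is large.* Suppose $\theta'$ wins. Let $u'$ be its rounded value, and let $k^*$ be the first slot awarded to $i$ in $E'$.

In slots $k_0,\dots,k^*-1$, execution $E'$ makes no award to a single of score below $u'$, because $i$ would also pass the bar and beat it. So the only award that $i$ can revoke up to slot $k^*$ is that of slot $k_0-1$, held by some job $j$ with $\bar v_j<u'$. If $j$ returns to the pool, it can neither receive nor revoke an award up to slot $k^*$, for the same reason.

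By induction, $E'$ and $E^-$ make the same awards before slot $k^*$, and every offer of $E^-$ in slot $k^*$ is also an offer of $E'$. All these offers lose to $i$. Hence in slot $k^*$ of $E^-$, all groups have score below $u'$ and all singles have score at most $u'$.

If $\theta$ has not won before slot $k^*$, then $E$ has agreed with $E^-$ so far. By (F1), the cohort of $i$ now has score at least $u'$, so it receives the award. Its score without $i$ is below $u'$, so $i$ belongs to the group by (F2).

*Case 3: both reports are large.* Suppose $\theta$ loses, and let $u$ be its rounded value. Call a group, or a large job other than $i$, *high* if as an offer it would beat the single $i$ with score $u$. In particular, a group is high exactly when its score is at least $u$.

We maintain three statements at the beginning of slot $k$. Primes refer to $E'$.

- (a) Every high large job has the same history of awards and revocations in $E$ and $E'$.
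- (b) Every cohort of slot $k$ or earlier has the same members in both pools, or has score below $u$ in both. An empty cohort has score $0$.
- (c) Either $b_k=b'_k$, or $E$ awarded slot $k-1$ to $i$ and $b'_k\le b_k=u$.

They hold for $k=k_0$. Consider a slot $k$ in which they hold and $\theta$ is available. There are four possibilities.

1. *$E$ awarded slot $k-1$ to $i$.* Since $\theta$ loses, this award is revoked by a single of score above $u$. By (a)–(c), the offers of score above $u$ coincide in the two executions. Both therefore select the same high offer.

In the other three possibilities, $E$ did not award slot $k-1$ to $i$. Then $i$ is in the pool of $E$, the bars agree, and the high offers coincide.

2. *There is a high offer.* Both executions select the best one.
3. *There is no high offer and $b_k\ge u$.* Neither execution has a single, so both next bars are zero.
4. *There is no high offer and $b_k<u$.* Then $E$ selects $i$, and any offer selected by $E'$ has score at most $u$.

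In each possibility, (c) is preserved and a high offer is selected in both executions or in neither. If a high single received slot $k-1$, both bars equal its score, which is at least $u$. The singles of slot $k$ then coincide, so its award is revoked in both executions or in neither. This preserves (a).

A cohort with score at least $u$ has the same members in both pools and is treated identically. A cohort with score below $u$ stays below $u$, since after its release slot it only loses members. The next cohort is the same in both executions. This preserves (b).

Finally, $E'$ can award slot $k$ to $i$ only in possibility 4, where $E$ does so too. In $E$, that award is revoked by a single of score above $u$. By (a) for slot $k+1$, the same single is offered in $E'$ and revokes the award there. Hence $\theta'$ loses. ∎

### 4.3 The Competitive Ratio

**Lemma 4.4.** *Algorithm 2 has competitive ratio at most $9+32C/(s+1)$.*

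*Proof.* Let $S_k$ be the winning score of slot $k$, or zero if there is none, and let $S=\sum_kS_k$. An unrevoked award is worth at least its score. If the award of slot $k$ is revoked, then $S_{k+1}\ge2S_k$. Summing along each chain of revocations gives $S\le2W$.

Suppose the optimum starts job $j$ at time $\tau_j$. Assign $j$ to the last slot $k(j)$ with $t_{j,k(j)}\le\tau_j$. It is available in that slot. A job assigned to slot $k$ has $k-1<\tau_j<k+\frac12$, so the optimum runs it at time $k$ or at time $k+\frac12$. The jobs assigned to one slot therefore have total demand at most $2C$.

We divide the losers in the optimum into three kinds.

*Large losers.* Let $k=k(j)$. Either $j$ is an offer in slot $k$, or $\bar v_j\le b_k\le S_{k-1}$. Thus $v_j\le2(S_k+S_{k-1})$. At most $2C/(s+1)$ large jobs are assigned to each slot, so these losers are worth at most $8CS/(s+1)$.

If $s=0$, there are no other losers. Assume now that $s\ge1$.

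*Small losers with $\rho_j\le2S_{k(j)}/s$.* These are worth at most $4CS/s\le8CS/(s+1)$.

*The remaining small losers.* Fix the cohort of slot $m$. Let $D_a$ be the set of its remaining losers with density in $[2^a,2^{a+1})$. We claim that $D_a$ has demand below $s$.

Take $j\in D_a$ with the least $k(j)$. All of $D_a$ lies in the pool of slot $k(j)$. If its demand were at least $s$, we would have $S_{k(j)}\ge s2^a>s\rho_j/2$. Then $j$ would be a loser of the second kind. This proves the claim.

Put $\lambda=S_m/s$. The cohort's score in slot $m$ is at most $S_m$. Its members in $P_m$ with density above $\lambda$ therefore have total demand below $s$, and hence total value at most $S_m$. By the claim, the remaining losers of density at most $\lambda$ are worth at most
$$\sum_{a:\,2^a\le\lambda}s\min\{\lambda,2^{a+1}\}\le3s\lambda=3S_m.$$
Summing over cohorts, the losers of the third kind are worth at most $4S$.

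Altogether,
$$OPT\le W+\Big(\frac{16C}{s+1}+4\Big)S\le\Big(9+\frac{32C}{s+1}\Big)W.\qquad∎$$

Lemmas 1.3, 4.2 and 4.3 show that $\Gamma_{\rm coh}$ is DSIC. Lemma 4.4 and (3) bound its ratio by $9+256\Phi\le265\Phi$. This proves Theorem 4.1.

## 5. Bounded Values

Below the threshold, a finite deterministic ratio becomes possible if values are bounded.

**Theorem 5.1.** *Suppose $C<\kappa n$ and all values lie in a known range $[1,V]$ with $V>1$. Put $\alpha=V^{1/(h+1)}$. The optimal ratio of a deterministic DSIC mechanism lies between $\alpha/(2\kappa)$ and $1+2\kappa C\alpha$.*

*Proof. Lower bound.* Use the example of Lemma 2.4 with stages $0,\dots,h$, which is possible because $h<\kappa$. Give stage $k$ the value $\alpha^{k+1}$ and the decoys the value $1$. By (1), some stage has $a_k=0$.

On the prefix at time $k$, every completed job then has value at most $\alpha^k$. All demands equal $n$ and all windows lie in $[0,2\kappa]$, so at most $2\kappa h$ jobs are completed. Since $OPT\ge h\alpha^{k+1}$, the ratio is at least $\alpha/(2\kappa)$.

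*The mechanism.* Give job $i$ the class $c_i=\min\{h,\lfloor\log_\alpha v_i\rfloor\}$. It is *pending* at time $t\in[r_i,d_i-l_i]$ unless it has been admitted or completed.

At every release or completion, scan the pending jobs by label. Admit each job whose class exceeds the number of admitted jobs currently running. Admitted jobs run to the end. If nothing is running after the scan, start the first pending job as a *guest*, to be interrupted by any admission.

At most $h$ jobs run at once, so the rule is feasible. Guests have class $0$ and do not affect admissions. Outside the scans, no pending job has a class exceeding the number of admitted jobs running.

*Incentives.* Fix the other reports. The reported demand affects only the number of instances received. Until $i$ is admitted, it does not affect other admissions. So a higher class or a shorter length preserves admission.

Suppose some report gives $i$ a guest run of length at least $l\ge1$. Then a class-$0$ report of length $l$ is completed, because the two executions agree until $i$ first runs for $l$ units. A report of length $l$ and any higher class is admitted, at the latest when that guest run would begin. Set $p(l)=0$ in this situation. Otherwise let $p(l)=\alpha^c$, where $c$ is the least class admitted with length $l$, and let $p(l)=\infty$ if there is none.

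The function $p$ is nondecreasing. Charge $p(\hat l)$ to a fully served report of length $\hat l$, and nothing to other reports. Truthful reporting yields $\max\{0,v_i-p(l_i)\}$. A report that completes the true job by admission costs at least $p(l_i)$. A report that completes it as a guest exists only if $p(l_i)=0$. The mechanism is therefore DSIC and individually rational.

*Welfare.* Suppose the optimum starts a job $j$ at time $\tau$ and the mechanism never completes it. Then $j$ is pending at $\tau$.

If $c_j\ge1$, at least $c_j$ admitted jobs are running at $\tau$, and the last of them to be admitted has class at least $c_j$. If $c_j=0$, some job is running at $\tau$, and it either finishes or is interrupted by an admitted job.

In both cases, some completed job of value at least $v_j/\alpha$ starts in $(\tau-\kappa,\tau+\kappa)$. Charge $j$ to it. The optimum starts at most $2\kappa C$ jobs in any open interval of length $2\kappa$. Hence $OPT\le(1+2\kappa C\alpha)W$. ∎

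## 6. Conclusion and Future Work

When the provider can neither observe completion nor withhold output, incentive compatibility limits its right to interrupt. With unrestricted values, deterministic DSIC mechanisms for RAPCC can be competitive exactly when $C\ge\kappa n$, and their optimal ratio is then $\Theta(\Phi)$. In the limit of large clouds, the optimal ratio is within an additive $2$ of $\kappa$, for both deterministic and universally DSIC mechanisms.

Several questions remain. We have not found the exact additive constant, and we have not optimized the constant in Theorem 4.1. Our examples use widely spread values, and we have not determined the joint dependence on $V$ and $\kappa$ above the threshold. Finally, Lemma 2.2 is applied to each deterministic mechanism separately, so our lower bounds do not cover truthfulness in expectation or Bayesian incentive compatibility.

## References

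- Y. Azar, I. Kalp-Shaltiel, B. Lucier, I. Menache, J. Naor and J. Yaniv. 2015. Truthful online scheduling with commitments. *EC*. arXiv:1507.00773.
- S. Bikhchandani, S. Chatterji, R. Lavi, A. Mu'alem, N. Nisan and A. Sen. 2006. Weak monotonicity characterizes deterministic dominant-strategy implementation. *Econometrica* 74.
- R. Canetti and S. Irani. 1998. Bounding the power of preemption in randomized scheduling. *SIAM Journal on Computing* 27.
- S. Chawla, N. Devanur, J. Kulkarni and R. Niazadeh. 2017. Truth and regret in online scheduling. *EC*. arXiv:1703.00484.
- C. Chekuri and I. Gamzu. 2009. Truthful mechanisms via greedy iterative packing. *APPROX*.
- X. Chen, X. Hu, T.-Y. Liu, W. Ma, T. Qin, P. Tang, C. Wang and B. Zheng. 2016. Efficient mechanism design for online scheduling. *Journal of Artificial Intelligence Research* 56, 429–461.
- S. P. Y. Fung, C. K. Poon and F. Zheng. 2012. Improved randomized online scheduling of intervals and jobs. arXiv:1204.2933.
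- M. Hajiaghayi, R. Kleinberg, M. Mahdian and D. Parkes. 2005. Online auctions with re-usable goods. *EC*.
- K. Iwama and G. Zhang. 2010. Online knapsack with resource augmentation. *Information Processing Letters* 110.
- R. Lavi and N. Nisan. 2015. Online ascending auctions for gradually expiring items. *Journal of Economic Theory* 156.
- D. Lehmann, L. O'Callaghan and Y. Shoham. 2002. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM* 49.
- T.-Y. Liu, W. Ma, T. Qin, P. Tang and B. Zheng. 2014. Online mechanism design for cloud computing. arXiv:1403.1896.
- B. Lucier, I. Menache, J. Naor and J. Yaniv. 2013. Efficient online scheduling for deadline-sensitive jobs. *SPAA*.
- A. Mu'alem and N. Nisan. 2008. Truthful approximation mechanisms for restricted combinatorial auctions. *Games and Economic Behavior* 64.
- R. Porter. 2004. Mechanism design for online real-time scheduling. *EC*.
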